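# The Query Complexity of Guiding an Unconditional Diffusion Model to a Transport Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional transport plan can be sampled by training a conditional diffusion model, or by guiding an unconditional one at inference time. We determine the worst-case cost of guidance for bounded targets in two settings. The first is $L_2$-regularized optimal transport to a target from its orthogonal projection, under a non-concentration condition on the source. The second is posterior sampling for any linear operator with Gaussian noise.

One call to the unconditional model returns a likelihood, a score and a complete reverse-diffusion sample. Suppose that the dimension $d$ is fixed and that likelihoods and scores carry independent noise of any fixed positive level. Then, up to logarithmic factors, sampling is possible exactly when one makes either $M$ calls before seeing the condition or $N_*$ calls after seeing it. Here $M$ is the cost of rejection sampling and $N_*$ is an explicit function of the singular values. For a projection of rank $k$, we have $N_*=M^{1-k/d}$.

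We also prove lower bounds when the model answers exactly, in infinite precision. They match $N_*$ up to logarithms for projections such that $d-k$ divides $d$. For $k\le d/2$ and small enough regularization or measurement noise, they give $\Omega(2^k/d^6)$ calls, with no complexity-theoretic assumption. Polynomially many evaluations of the exact conditional score suffice for the same task.

## 1 Introduction

Score-based diffusion models (SBDMs) offer two routes to unpaired image translation. The first keeps an unconditional model of the target and steers it at inference. SCONES [2] does this with the gradient of the compatibility function of regularized optimal transport (OT), and likelihood guidance [3] and particle methods [4] do it for inverse problems. The second route was proposed by Gu, Yang, Sun and Xu [1]. Their model, OTCS, resamples training targets by compatibility and learns the conditional score directly.

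In the experiments of [1], OTCS clearly outperforms SCONES. The explanation suggested there is that the compatibility gradient is unreliable on noisy images. That explanation concerns one guidance rule, and a better rule might close the gap.

This paper asks what the best possible guidance method costs. We allow any adaptive algorithm, unlimited computation and the true compatibility function, and we count only calls to the unconditional model. There are two difficulties: 1) an upper bound must hold for targets with no smoothness or convexity, and 2) a lower bound must cope with exact answers, since a single real-valued score can encode an entire discrete distribution.

For the first difficulty, we use the diffusion model as a search tree. Its Gaussian windows cover the set of compatible targets, and only windows of large mass are refined. In fixed dimension this improves on rejection sampling by a power, for every bounded prior in an inverse problem and for every non-concentrated source in the transport problem (Theorem 1). With noisy answers the resulting cost is optimal up to logarithms. Preparation in advance does not lower it until the preparation costs nearly as much as rejection sampling (Theorem 2).

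For the second difficulty, we put the noise inside the target distribution. Isotropic Gaussians factor over orthogonal blocks of coordinates. A product set of decoy atoms with random weights can therefore absorb the effect of moving a hidden atom, for all the queries at once. This gives lower bounds for exact models and projection operators (Theorem 3). They are sharp when $d-k$ divides $d$, and exponential in the dimension for super-resolution at small regularization.

## 2 Background

### 2.1 Unconditional SBDMs as Oracles

The target $q$ is a probability measure on the unit ball of $\mathbb R^d$. For $z\in\mathbb R^d$ and a noise level $a>0$, put
$$K_{z,a}(y)=e^{-|y-z|^2/(2a^2)},\qquad Z(z,a)=\int K_{z,a}\,dq .$$
Up to a known factor, $Z(\cdot,a)$ is the density of the VE-SDE at level $a$ [5]. The VP-SDE differs by a rescaling.

A **call** at $(z,a)$ returns
$$\log Z(z,a)+\zeta g_0,\qquad a\nabla_z\log Z(z,a)+\zeta g_1,\qquad Y\sim K_{z,a}\,q/Z(z,a).$$
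Here $\zeta\in[0,1]$, the variables $g_0,g_1$ are standard Gaussian, and all draws are fresh and independent. The sample $Y$ is the endpoint of the exact reverse SDE started at $(z,a)$. The oracle is **exact** if $\zeta=0$. A lower bound for these calls also holds for score evaluations alone.

### 2.2 Optimal Transport and Inverse Problems

Each of the following tasks specifies a joint law $\pi$ of a condition $x$ and a target $y\sim q$.

**Task (OT).** Let $P$ be an orthogonal projection of rank $k$, with $1\le k<d$, and let the source be $p=P_\#q$. If $P$ averages blocks of pixels, this is an idealization of the unpaired super-resolution problem in [1]. For $\epsilon\in(0,1)$, the plan $\pi=H\,(p\otimes q)$ minimizes
$$\mathbb E_\pi|x-y|^2+\epsilon\int H^2\,d(p\otimes q)$$
over couplings of $p$ and $q$ [1, 6]. The algorithm knows $P$, $\epsilon$, $p$ and the compatibility function $H$, in the version given by Proposition 1.

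Put $\sigma=\epsilon^{1/(k+2)}$. We call $q$ **$\Lambda$-regular** if $p$ gives mass at most $\Lambda\sigma^k$ to every ball of radius $\sigma$. This holds with $\Lambda$ independent of $\epsilon$ whenever $p$ has a bounded density on the range of $P$.

**Task (INV).** Let $A$ be any $d\times d$ matrix and let $x=Ay+g$, with $g$ standard Gaussian. The algorithm knows $A$, and $\pi(\cdot|x)$ is the posterior.

An algorithm makes **offline** calls, receives $x$, makes **online** calls and outputs a point $\hat y$. It may be randomized and fully adaptive. Let $\hat\pi(\cdot|x)$ be the law of $\hat y$ over all randomness, including the offline phase. With $x$ drawn from its law under $\pi$, define
$$\mathrm{err}_{TV}=\mathbb E_x\,\mathrm{TV}\big(\hat\pi(\cdot|x),\pi(\cdot|x)\big),\qquad \mathrm{err}_W=\mathbb E_x\,W_2\big(\hat\pi(\cdot|x),\pi(\cdot|x)\big).$$
The second criterion is the one studied in [1, Theorem 2].

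## 3 Guidance by Adaptive Refinement

### 3.1 Motivations

We first identify the scale at which the transport plan constrains the target.

**Proposition 1.** *In (OT), $H(x,y)=H_0(x,Py)$, where $H_0$ depends only on $p$ and $\epsilon$. If the support of $p$ is partitioned into $J$ measurable sets of diameter at most $\varrho$, then*
$$\mathbb E_\pi|x-Py|^2+\epsilon\,\mathbb E_\pi H\le\varrho^2+\epsilon J .$$
*In particular, $\mathbb E_\pi|x-Py|^2\le C_k\sigma^2$ and $\mathbb E_\pi H\le C_k\sigma^{-k}$.*

The proof is in Appendix A.1. Thus (OT) locates $Py$ to accuracy $\sigma$, and we associate with it the matrix $A=P/\sigma$.

For either task, let $s_1,\dots,s_d$ be the singular values of $A$, and take its right singular vectors as coordinate axes. The resolution in direction $i$ is $\rho_i=\min(1,1/s_i)$. Define
$$\bar\rho=\Big(\prod_i\rho_i\Big)^{1/d},\qquad M=\bar\rho^{-d},\qquad N_*=\prod_i\max\Big(1,\frac{\rho_i}{\bar\rho}\Big),\qquad \Gamma=\log\frac2{\min_i\rho_i}.$$
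Up to constants, $M$ counts the cells that the condition can distinguish. The number $N_*$ measures how far one cell is from being a cube. For (OT),
$$M=\epsilon^{-k/(k+2)},\qquad N_*=\sigma^{-k(d-k)/d}=M^{1-k/d}.$$

The exponent $1-k/d$ is familiar from partial-match search in multidimensional trees [7, 8]. Our algorithm adapts that counting argument to Gaussian windows and an unknown measure.

### 3.2 Sample Generation

Fix a large constant $R$. We define a set $S_x$ and a truncated compatibility $f_x$ with values in $[0,1]$.

- For (INV), let $S_x=\{|y|\le1:|x-Ay|\le R\}$ and $f_x(y)=e^{-|x-Ay|^2/2}\,\mathbf 1_{S_x}(y)$.
- For (OT), let $S_x=\{|y|\le1:|x-Py|\le R\sigma\}$ and $f_x=R^{-1}\sigma^kH\,\mathbf 1\{H\le R\sigma^{-k}\}\,\mathbf 1_{S_x}$, where $H=H(x,\cdot)$.

For a dyadic subcube $Q$ of $[-1,1]^d$ with center $z$ and side $a$, write $K_Q=K_{z,a}$ and $m_Q=Z(z,a)$. Repeated calls give an estimate $\hat m_Q$ of this mass. Let $a_0$ be the largest dyadic side not exceeding $\min_i\rho_i$.

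**Algorithm** (with budget $J$).

1. Start from the cover $\{[-1,1]^d\}$ of $S_x$.
2. Up to $J$ times, take the cube of largest estimated mass among those with side greater than $a_0$. Replace it by its children that meet $S_x$.
3. Among all covers encountered, keep the one, $\mathcal Q$, with the least total estimated mass.
4. Up to $J$ times, choose $Q\in\mathcal Q$ with probability proportional to $\hat m_Q$ and draw $Y\sim K_Q\,q/m_Q$. Accept it with probability $e^{-d/8}f_x(Y)/\sum_{Q'\in\mathcal Q}K_{Q'}(Y)$.
5. Output the first accepted sample. Output $0$ if there is none or if $S_x$ is empty.

The acceptance probability is at most one, because $K_Q\ge e^{-d/8}$ on $Q$.

If step 2 is omitted, the proposals do not depend on $x$ and can be drawn offline. This is a rejection-sampling form of the resampling step in [1].

### 3.3 Analysis

**Theorem 1.** *Let $\delta\in(0,1)$ and $\zeta\in[0,1]$. Consider (INV) with any $q$ on the unit ball, or (OT) with a $\Lambda$-regular $q$. There is a constant $C$, depending only on $d$, $\delta$ and (for OT) $\Lambda$, such that $\mathrm{err}_{TV}\le\delta$ can be achieved with either*

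*(a) $C\Gamma^2N_*$ online calls and no offline calls, or*

*(b) $CM$ offline calls and no online calls.*

The proof is in Appendix A.2. At coarse scales few cubes meet $S_x$. At fine scales the cubes that meet it carry little mass, so few of them are heavy. The two estimates cross at side $\bar\rho$, where both equal $N_*$.

## 4 Lower Bounds for All Guidance Methods

With noisy answers, every successful algorithm pays one of the two costs in Theorem 1, up to logarithms.

**Theorem 2.** *Let $\zeta\in(0,1]$ and consider either task. There are $c,\Lambda>0$, depending only on $d$, with the following property. If an algorithm makes at most $c\zeta M/\Gamma^2$ offline calls and at most $c\zeta N_*/\Gamma^2$ online calls, then for some $q$,*
$$\mathrm{err}_{TV}\ge\tfrac14,\qquad \mathrm{err}_W\ge c\max_i\rho_i .$$
*For (OT), this $q$ is $\Lambda$-regular.*

The proof is in Appendix A.4. Note that $\max_i\rho_i=1$ whenever $A$ has a kernel, so the error is then of constant order.

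Theorem 2 says nothing at $\zeta=0$. Exact answers permit finite differences of any order, and these can amplify the smallest tails of a Gaussian window. The next theorem allows all such operations.

**Theorem 3.** *Let $\zeta=0$. Consider (OT), or (INV) with $A=P/\sigma$. Let $j\le d-k$ be a divisor of $k$, and let $m\ge2$ be a power of two such that*
$$\sigma\le\frac1{16\,m\sqrt{d\log(200d)}}.\tag{1}$$
*There is an absolute constant $c>0$ with the following property. If an algorithm makes in total*
$$N\le c\,\frac{2^{-j}\,m^{kj/(k+j)}}{(d\log m)^6}$$
*calls, then for some $q$ it has $\mathrm{err}_{TV}\ge1/4$ and $\mathrm{err}_W\ge1/100$. This $q$ is $\Lambda$-regular with $\Lambda=2(m\sigma)^{-k}$.*

The proof is in Appendix A.5.

**Corollary 1.** *Consider the tasks of Theorem 3 with an exact oracle. In (a) and (b), fix $d$, let $\sigma\to0$ and require $\mathrm{err}_{TV}\le1/5$. For (OT), take the worst case there over $\Lambda$-regular targets, with $\Lambda$ a large enough constant depending on $d$.*

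*(a) If $d-k$ divides $d$, the optimal number of calls is $M^{1-k/d}$ up to powers of $\log M$.*

*(b) If $k\le d/2$, then $\Omega(M^{1/2}/\log^6M)$ calls are necessary.*

*(c) For all $d$, all $k\le d/2$ and all $\sigma\le1/(256\sqrt{d\log(200d)})$, achieving $\mathrm{err}_W<1/100$ for every $q$ requires at least $c\,2^k/d^6$ calls, with $c>0$ absolute.*

*Proof.* For (a) and (b), take the largest $m$ allowed by (1), with $j=d-k$ and $j=k$ respectively. Theorem 1 gives the upper bound in (a). For (c), take $j=k$ and $m=16$. ∎

**Comparison with conditional training.** With the true $H$, the OTCS objective is minimized by the score of the noised conditional plan [1, Theorem 1]. For any distribution on the unit ball, $\mathrm{poly}(d,1/\delta)$ exact score evaluations produce a sample within $W_2$ distance $\delta$ [9]. Applied to $\pi(\cdot|x)$, this bound does not depend on $\epsilon$ or $q$. Corollary 1(c) therefore separates conditional from unconditional scores exponentially when $k$ is proportional to $d$, even though the guidance method knows $H$.

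**Comparison with related lower bounds.** The closest work is that of Gupta et al. [10]. Assuming one-way functions, they construct priors whose scores are well approximated by small networks but whose posteriors are hard to sample. Bruna and Han [11] and Moitra, Risteski and Rohatgi [12] give algorithms for certain quadratic tilts and computational hardness for others. Our bounds hold against unlimited computation and determine the optimal exponent.

Xu et al. [13] prove an error lower bound for plug-in likelihood guidance, which is one particular rule. The query lower bounds in [14, 15, 16] concern unconditional sampling from approximate scores. To our knowledge, neither the formula for $N_*$ nor an exponential query lower bound for guidance with exact scores was previously known.

## 5 Examples

The table lists costs in fixed dimension, up to logarithms. The first two rows concern (INV). The other three hold for both tasks.

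| Degradation | Optimal online cost, fixed $\zeta>0$ | Exact oracle |
|---|---|---|
| Denoising, $A=I/\sigma$ | $1$ | $1$ |
| Singular values $1,\lambda,\dots,\lambda^{d-1}$, with $\lambda>1$ and $d$ odd | $M^{(d+1)/(4d)}$ | at most the same |
| One missing coordinate | $M^{1/d}$ | $M^{1/d}$ |
| Averaging pairs of pixels | $M^{1/2}$ | $M^{1/2}$ |
| Averaging $2\times2$ blocks | $M^{3/4}$ | between $M^{1/2}$ and $M^{3/4}$ |

Denoising has $M=\sigma^{-d}$, yet guidance is cheap there. The cost of guidance comes from unequal resolution across directions.

## 6 Conclusion

In fixed dimension and with noisy answers, we determined the worst-case cost of guiding an unconditional diffusion model, up to logarithms. The result covers linear Gaussian inverse problems and $L_2$-regularized transport from a projected, non-concentrated source. For projections such that $d-k$ divides $d$, exact answers do not improve the exponent. These results support the choice made in [1] to train conditionally: in the worst case, no guidance rule reproduces the conditional model at a comparable cost per input.

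## Limitations

- For exact oracles, our bounds on projections do not match when $d-k$ does not divide $d$.
- The constants in Theorems 1 and 2 can be exponential in $d$, or worse. Only Theorem 3 has absolute constants.
- Theorem 1 counts a likelihood evaluation or a full reverse run as one call, and it assumes independent errors in the answers.
- The hard targets are constructed and need not resemble natural images.
- The separation concerns the use of a conditional score. It does not show that this score is cheap to learn.

## Appendix A: Proofs

We will use the functions
$$U(a)=\prod_i\max(1,\rho_i/a),\qquad W(a)=\prod_i\max(1,a/\rho_i).$$
The first is nonincreasing and the second is nondecreasing. They satisfy
$$U(a)/W(a)=(\bar\rho/a)^d,\qquad U(\bar\rho)=W(\bar\rho)=N_*.\tag{2}$$

### A.1 Proof of Proposition 1

The objective is continuous, strictly convex and coercive on a nonempty closed convex subset of $L^2(p\otimes q)$. It therefore has a unique minimizer.

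For $x$ in the range of $P$, we have $|x-y|^2=|x-Py|^2+|y-Py|^2$. The last term has the same mean under every coupling. Replace $H$ by its conditional expectation given $(x,Py)$ under $p\otimes q$. This preserves the marginals and the transport cost, and it does not increase $\int H^2$. Hence $H=H_0(x,Py)$, where $H_0$ solves the regularized problem between $p$ and itself.

Given a partition $(C_i)$, compare $H_0$ with $\sum_i\mathbf 1_{C_i\times C_i}/p(C_i)$, omitting null sets. This competitor has cost at most $\varrho^2$ and squared norm at most $J$. Since $\int H^2\,d(p\otimes q)=\mathbb E_\pi H$, the inequality follows.

Cubes of side $\sigma$ give $\varrho^2=k\sigma^2$ and $J\le(3/\sigma)^k$, so we may take $C_k=k+3^k$. ∎

### A.2 Proof of Theorem 1

It suffices to obtain an error bounded by an absolute multiple of $\delta$, for small $\delta$. The constants $c,C$ may depend on $d,\delta,\Lambda$.

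Tile $\mathbb R^d$ by cells with sides $\rho_1,\dots,\rho_d$. For the analysis, draw $(x,y)\sim\pi$. Let $B$ be the cell containing $y$, and put $\theta=q(B)$.

**Truncation.** The law proportional to $f_xq$ is $\pi(\cdot|x)$ conditioned on a set. For large $R$, the complement of that set has average probability at most $\delta$. This follows from a Gaussian tail bound for (INV), and from Proposition 1 and Markov's inequality for (OT).

We claim that, with probability at least $1-3\delta$,
$$y\in S_x\qquad\text{and}\qquad\int f_x\,dq\ge c\theta.\tag{3}$$
For (INV), take $R$ so large that $|x-Ay|\le R-\sqrt d$ with probability at least $1-\delta$. Since $s_i\rho_i\le1$, the part of $B$ inside the unit ball then lies in $S_x$, where $f_x\ge e^{-R^2/2}$.

For (OT), the retained conditional mass is at least $1/2$ outside an event of probability $2\delta$. In that case $\int f_x\,dq\ge\sigma^k/(2R)$, while regularity gives $\theta\le C\sigma^k$. This proves (3).

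**Counting heavy cubes.** Enlarge each cell $B'$ by $2R\rho_i$ on both sides in every direction $i$. Let $\mathcal Q_a(B')$ be the family of dyadic cubes of side $a$ that meet the enlarged cell, and let $G_a(B')$ be the sum of their masses $m_Q$. If $y\in S_x$, then $S_x$ lies in the enlargement of $B$. Every cube used by the algorithm then belongs to some $\mathcal Q_a(B)$.

Each family has at most $CU(a)$ cubes, and each cube belongs to at most $CW(a)$ families. The sum of $K_Q$ over all cubes of one side length is at most $(1+\sqrt{2\pi})^d$. Therefore
$$\mathbb E\,\frac{G_a(B)}{\theta}\le\sum_{B'}G_a(B')\le CW(a).$$

Let $n$ be the number of cubes in $\bigcup_{a\ge a_0}\mathcal Q_a(B)$ with $m_Q>\theta/2$. There are $O(\Gamma)$ side lengths, so (2) gives
$$\mathbb En\le C\sum_a\min\{U(a),W(a)\}\le C\Gamma N_*.$$
Also $W(a_0)=1$. By Markov's inequality, with probability at least $1-\delta$,
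$$n+G_{a_0}(B)/\theta\le C\Gamma N_*.\tag{4}$$

**Refinement.** Take $J=\lceil C'\Gamma N_*\rceil$ with $C'$ large. Estimate each log-mass by averaging $O(\Gamma)$ calls. With probability at least $1-\delta$, all of the at most $1+2^dJ$ mass estimates are within a factor $e^{\pm\delta}$ of the truth. Assume this, together with (3) and (4).

As long as some splittable cube has $\hat m_Q>\theta$, step 2 splits one of the $n$ heavy cubes. Within $n\le J$ steps it therefore reaches a cover in which every cube has side $a_0$ or estimated mass at most $\theta$. The cover kept in step 3 thus satisfies
$$\sum_{Q\in\mathcal Q}\hat m_Q\le(1+2^dn)\theta+2G_{a_0}(B)\le C\Gamma N_*\theta.$$

**Sampling.** In one trial, the sub-probability law of an accepted point has density
$$\frac{e^{-d/8}f_x}{\sum_Q\hat m_Q}\cdot\frac{\sum_Q(\hat m_Q/m_Q)K_Q}{\sum_QK_Q}$$
with respect to $q$. The second factor lies in $[e^{-\delta},e^{\delta}]$. So the law of an accepted point is within $O(\delta)$, in total variation, of the law proportional to $f_xq$.

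By (3), each trial succeeds with probability at least $c/(\Gamma N_*)$. For large $C'$, all $J$ trials fail with probability at most $\delta$. The total number of calls is $O(\Gamma J)$, which proves (a).

For (b), use only the root cube, whose mass is at most one. Each trial then succeeds with probability at least $c\theta$. The mean of $1/\theta$ is at most the number of cells meeting the unit ball, which is $O(M)$. Hence $\theta\ge c/M$ with probability at least $1-\delta$, and $CM$ proposals drawn offline suffice. ∎

### A.3 Reduction to Finding an Atom

Both lower bounds use a random target with marked atoms $y_\xi$, which we call needles.

**Lemma 1.** *Let $q$ be random. Suppose that the information given to the algorithm, apart from $x$ and the oracle, is nonrandom. Suppose also that there are a fixed law $p_0$, a fixed map $x\mapsto\xi(x)$ and a number $r_0>0$ such that:*

1. *for every realization, the law of $x$ is within total variation $0.02$ of $p_0$;*
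2. *for every realization, $\pi\{y\ne y_{\xi(x)}\}\le0.05$;*
3. *if $x\sim p_0$ is independent of $q$, then $|\hat y-y_{\xi(x)}|\ge r_0$ with probability at least $1/3$.*

*Then some realization has $\mathrm{err}_{TV}\ge1/4$ and $\mathrm{err}_W\ge r_0/4$.*

*Proof.* Choose a realization for which the probability in condition 3 is at least $1/3$. The function $\min(1,|y-y_{\xi(x)}|/r_0)$ takes values in $[0,1]$ and is $1/r_0$-Lipschitz in $y$. Its mean is at least $1/3-0.02$ for the algorithm and at most $0.05$ under $\pi$. The difference exceeds $1/4$. Both conclusions follow, since $W_2\ge W_1$. ∎

### A.4 Proof of Theorem 2

Constants in this subsection depend only on $d$.

**The target.** Fix a large $R$. Let the centers $c_\xi$ be the points of $[0,1/(4\sqrt d)]^d$ whose $i$th coordinate is a multiple of $R\rho_i$ for every $i$. Their number $M'$ lies between $cM$ and $CM$.

Let $I=\{i:\rho_i\ge\bar\rho\}$. To obtain $y_\xi$, add to each coordinate $i\in I$ of $c_\xi$ an independent uniform variable on $[-\rho_i,\rho_i]/(100\sqrt d)$. All needles lie in the ball of radius $1/2$. Put
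$$q=0.01\cdot\mathrm{Unif}(\text{unit ball})+\frac{0.99}{M'}\sum_\xi\delta_{y_\xi}.$$

For (INV), let $p_0$ be the uniform mixture of the laws $\mathcal N(Ac_\xi,\mathrm{Id})$, and let $\xi(x)$ index the nearest $Ac_\xi$. These means are $R$-separated, and $|A(y_\xi-c_\xi)|\le0.01$. Conditions 1 and 2 of Lemma 1 follow for large $R$.

For (OT), $I$ consists of the kernel directions. Hence $p$ and $H$ are nonrandom, and we take $p_0=p$. The points $Pc_\xi$ are $R\sigma$-separated and have mass $O(\sigma^k)$, while the rest of $p$ has bounded density. So $q$ is regular. Let $\xi(x)$ index the nearest $Pc_\xi$. Proposition 1 gives condition 2 for large $R$.

In both cases, conditions 1 and 2 imply that under $p_0$ the index $\xi(x)$ is within total variation $0.07$ of uniform.

**Effect of one needle on one call.** Let $q^-$ be $q$ with the needle $y_\xi$ removed, and define its oracle by the same formulas. Fix a call $(z,a)$. Let $z_0$ be the point nearest to $z$ in the ball of radius $3/4$, and put
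$$b=\min(a,1),\qquad t=|y_\xi-z_0|/a,\qquad K=K_{z,a},\qquad Z^-=\int K\,dq^-.$$

By convexity of the ball, $K(y_\xi)\le K(z_0)e^{-t^2/2}$. Integrating the uniform component over the half-ball $\{z_0+v:|v|\le b/4,\ \langle v,z-z_0\rangle\ge0\}$ gives $Z^-\ge cb^dK(z_0)$. Thus
$$w:=\frac{K(y_\xi)}{M'Z^-}\le C(\bar\rho/b)^de^{-t^2/2}.$$

Let $Y\sim Kq^-/Z^-$. Restoring the needle changes $\log Z$ by at most $w$, and it changes the sampling law by at most $w$ in total variation. It changes $a\nabla\log Z$ by at most $w\,\mathbb E|Y-y_\xi|/a$.

If $z\ne z_0$, then $|y_\xi-z_0|\ge1/4$, so $\mathbb E|Y-y_\xi|/a\le8t$. If $z=z_0$, Jensen's inequality gives
$$\frac{\mathbb E|Y-z|^2}{2a^2}=\mathbb E\log\frac1{K(Y)}\le\log\frac1{Z^-}\le C\log\frac2b,$$
so $\mathbb E|Y-y_\xi|/a\le t+C\sqrt{\log(2/b)}$.

Shifting a Gaussian of covariance $\zeta^2\mathrm{Id}$ by $v$ changes its law by at most $|v|/\zeta$ in total variation. The total variation distance $\Delta_\xi$ between the two answers therefore satisfies
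$$\Delta_\xi\le\min\Big\{1,\ C\zeta^{-1}(\bar\rho/b)^d\sqrt{\log(2/b)}\,e^{-t^2/4}\Big\}.$$
With $b'=\max(b,\bar\rho)$, it follows that
$$\Delta_\xi\le C\zeta^{-1}\sqrt\Gamma\,(\bar\rho/b')^d\exp\Big(-\frac{|y_\xi-z_0|^2}{8b'^2}\Big).\tag{5}$$

For $a\ge\bar\rho$ this is immediate, using $|y_\xi-z_0|\le2$ when $a>1$. For $a<\bar\rho$, put $\lambda=\bar\rho/a$ and $t_0=t/\lambda$. If $t_0<1$, use $\Delta_\xi\le1$. Otherwise use $\sqrt{\log(2/a)}\le C\lambda\sqrt\Gamma$ and $\lambda^{d+1}e^{-\lambda^2t_0^2/4}\le Ce^{-t_0^2/8}$.

**Coupling the runs.** Given $x$, put $\xi=\xi(x)$. Couple the runs on $q$ and $q^-$ maximally, one call at a time. The probability that they first differ at a given call is at most the mean of $\Delta_\xi$ at that call. This mean may be computed along either run.

*Online calls.* We use the run on $q^-$, which is independent of $y_\xi$. The mean over $y_\xi$ of the exponential in (5) is at most $C\prod_{i\in I}\min(1,b'/\rho_i)=C/U(b')$. By (2),
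$$\mathbb E\Delta_\xi\le\frac{C\sqrt\Gamma}{\zeta\,W(b')}\le\frac{C\sqrt\Gamma}{\zeta N_*}.$$
For small $c$ in the theorem, the online calls contribute at most $0.01$ in total.

*Offline calls.* We use the run on $q$, which does not depend on $\xi$. The number of needles in a cube of side $\bar\rho$ is a sum of independent indicators, with mean at most $\prod_i(C\bar\rho/\rho_i)=O(1)$. By a Chernoff bound and a union bound, with probability at least $0.99$ every cube of a grid of side $\bar\rho$ holds at most $C\Gamma$ needles.

On that event, summing (5) gives $\sum_\xi\Delta_\xi\le C\Gamma^{3/2}/\zeta$ for every call. So for uniform $\xi$ and small $c$, the offline runs differ with probability at most $0.02$. For $\xi=\xi(x)$, this probability is at most $0.09$.

**Conclusion.** The output of the run on $q^-$ is independent of $y_\xi$. With probability at least $1/2$, its distance from $y_\xi$ is at least $r_0=\max_i\rho_i/(200\sqrt d)$. The same holds for the true run with probability at least $0.4$, and Lemma 1 applies. ∎

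### A.5 Proof of Theorem 3

Constants in this subsection are absolute. Put
$$\ell=k/j+1,\qquad d'=\ell j=k+j,\qquad L=d'\log_2(4m)\ge6,\qquad n=m^{k/\ell}=m^{kj/(k+j)}.$$

Embed $(\mathbb R^j)^\ell$ isometrically in $\mathbb R^d$, sending the diagonal $\{(r,\dots,r)\}$ into $\ker P$ and its orthogonal complement onto the range of $P$. A **fiber** is a translate of the diagonal. For $h\in\mathbb R^j$, write $\bar h=(h,\dots,h)$.

The target will be supported on $\eta\{0,\dots,4m-1\}^{d'}$, where $\eta=1/(4m\sqrt{d'})$. This set lies in the unit ball. We describe its points by their integer coordinates.

#### A.5.1 Linear queries

Let $\mathcal F$ be the family of functions on $\mathbb N^j$ of the form
$$u\mapsto\mathbf 1_B(u)\,(\alpha_0+\alpha\cdot u)\,t_0^{|u|^2}t_1^{u_1}\cdots t_j^{u_j},$$
where $B$ is a box, $(\alpha_0,\alpha)\in\mathbb R^{j+1}$ and $t_0,\dots,t_j>0$. This family is closed under shifts $u\mapsto u+h$ with $h\in\mathbb N^j$.

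A **linear query** returns $\int\varphi\,dq$ exactly, where $\varphi(y)=\prod_{i=1}^\ell\varphi_i(y_i)$ and each $\varphi_i\in\mathcal F$.

Every window $K_{z,a}$ has this form on the lattice. One linear query gives $Z$, and $d'$ more give the score, whose components normal to the embedded space are known. A further $L$ queries produce an exact sample by repeated bisection of boxes.

We may therefore assume that the algorithm makes at most $2LN$ linear queries. We extend it to signed measures by letting it stop and output $0$ whenever this simulation is undefined.

#### A.5.2 One interpolation set for all queries

Let $\Omega=\{0,\dots,2m-1\}^j$, $\gamma=10^{-5}L^{-3}$ and $E=m^j/(1000L)$. Given $\mathcal A\subset\Omega$ and $\Phi\in\mathcal F^D$, call $u\in\Omega$ **exceptional** if it has no representation
$$\Phi(u)=\sum_{v\in\mathcal A}\beta_v\Phi(v)\qquad\text{with}\qquad\sum_v\beta_v^2\le\gamma.$$

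**Lemma 2.** *Suppose that $1\le D\le c\,2^{-j}n/L^5$, with $c$ small. Include each point of $\Omega$ in $\mathcal A$ independently with probability $n/|\Omega|$. With probability at least $1-1/(10L)$, every $\Phi\in\mathcal F^D$ has at most $E$ exceptional points.*

The proof combines a net argument [20] with determinant maximization, as used in subset selection [19]. It also uses Warren's bound [17, 18]: any $s$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables realize at most $(8e\Delta s)^v$ sign vectors in $\{-,0,+\}^s$.

*Proof.* Put $\kappa=\lceil2D/\gamma\rceil$. Since $n\le m^j$, we have $\kappa\le E/2$ for small $c$. For $S\subset\Omega$ and $\lambda>0$, let
$$V_S=\lambda\,\mathrm{Id}+\sum_{v\in S}\Phi(v)\Phi(v)^\top.$$
For $|S|\le\kappa$, define
$$\mathcal B(\Phi,S,\lambda)=\{u\in\Omega\setminus S:\det V_{S\cup\{u\}}>(1+\gamma)\det V_S\}.$$

We count the distinct sets of this form. There are at most $e^{C\kappa L}$ choices of $S$, and at most $e^{CDL}$ choices of the $D$ boxes restricted to $\Omega$. Given these choices, the set is determined by the signs of $|\Omega|$ polynomials in $\lambda$ and the $D(2j+2)$ real parameters of $\Phi$. Their degrees are at most $CDjm^2\le e^{CL}$. By Warren's bound, the total number of sets is at most $e^{C(\kappa L+DL^2)}\le e^{CDL^4}$.

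A fixed set with more than $E/2$ points misses $\mathcal A$ with probability at most $\exp(-2^{-j}n/(2000L))$. For small $c$, a union bound shows that, with the stated probability, $\mathcal A$ meets every set $\mathcal B$ with more than $E/2$ points. Assume this event.

Fix $\Phi$ and $\lambda$. Choose $S\subset\mathcal A$ of size $\min(\kappa,|\mathcal A|)$ to maximize $\det V_S$. Let $u\in\mathcal A\setminus S$, and put $S'=S\cup\{u\}$. For $v\in S'$, set $l_v=\Phi(v)^\top V_{S'}^{-1}\Phi(v)$. Then
$$\sum_{v\in S'}l_v\le D,\qquad\det V_{S'\setminus\{v\}}=(1-l_v)\det V_{S'}.$$
By maximality, $l_u$ is the smallest of these numbers. Hence $l_u\le D/(\kappa+1)\le\gamma/2$, which gives $\det V_{S'}\le(1+\gamma)\det V_S$. Thus $\mathcal B(\Phi,S,\lambda)$ misses $\mathcal A$, and so it has at most $E/2$ points.

For $u$ outside $S\cup\mathcal B(\Phi,S,\lambda)$, a set of at most $E$ points, we have
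$$\Phi(u)^\top V_{\mathcal A}^{-1}\Phi(u)\le\Phi(u)^\top V_S^{-1}\Phi(u)\le\gamma.$$
As $\lambda\downarrow0$, the left side increases to the least value of $\sum_v\beta_v^2$ over all representations of $\Phi(u)$, or to infinity if there is none. Since $\Omega$ is finite, for small enough $\lambda$ every exceptional point violates this inequality. ∎

Take $D=4LN$, which the hypothesis on $N$ permits. We claim that there are sets $\mathcal A_1,\dots,\mathcal A_\ell$ satisfying the conclusion of Lemma 2 whose product $\mathcal D=\prod_i\mathcal A_i$ has

- at most $2m^k$ points in total, and
- at most $2L$ points in each fiber.

Draw the sets independently. The conclusion of Lemma 2 fails for one of them with probability at most $0.1$. Since $\mathbb E|\mathcal D|=m^k$, the first bound fails with probability at most $1/2$.

Distinct points of one fiber differ in every block, so their memberships in $\mathcal D$ are independent. The expected count in a fiber is at most $|\Omega|(n/|\Omega|)^\ell\le1$. At most $(4m)^k\le2^L$ fibers meet $\Omega^\ell$, so the second bound fails with probability at most $2^Le^{e-1-2L}<0.01$.

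This proves the claim, and we fix such sets. If $N=0$, we take them to be empty.

#### A.5.3 The target

Let $\mathcal R=\{0,\dots,m-1\}^j$, viewed as a hypercube through binary digits. Its edge directions form the set
$$\mathcal H=\{2^be_i:0\le b<\log_2m,\ 1\le i\le j\},$$
where $e_1,\dots,e_j$ is the standard basis. Note that $\ell|\mathcal H|\le L$.

**Decoys.** Put $w=1/(400L^2m^k)$ and $\tau=1/(2\sqrt L)$. For each $z\in\mathcal D$ and $h\in\mathcal H$, include the measure
$$w(1-\tau g_{z,h})\,\delta_z+w(1+\tau g_{z,h})\,\delta_{z+\bar h},$$
where the $g_{z,h}$ are independent standard Gaussians.

The two atoms lie in the same fiber, so the decoy mass of every fiber is nonrandom. It is at most $0.01\,m^{-k}$, and the total decoy mass is at most $0.01$.

There are at most $2Lm^k\le e^L$ Gaussians. All weights are therefore nonnegative except with probability $2e^{-L}<0.005$. We analyze the possibly signed measure, and condition on nonnegativity at the end.

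**Needles.** For each $\xi=(0,\xi_2,\dots,\xi_\ell)$ with $\xi_i\in\mathcal R$, draw $r_\xi$ uniformly and independently from $\mathcal R$. Put a needle at $y_\xi=\xi+\bar r_\xi$. The $m^k$ needles share the remaining mass equally, so each has mass $\omega\le m^{-k}$.

**The first two conditions of Lemma 1.** The source $p$ is nonrandom. So are $H$ and the law of $x$, which we take as $p_0$.

The source has at most $(4m)^k$ atoms, and they are at least $\eta/\sqrt2>2\sigma$ apart. Each has mass at most $2m^{-k}$, which gives the stated regularity.

For (OT), apply Proposition 1 to the partition into atoms. Together with (1), this gives
$$\pi\{x\ne Py\}\le2\epsilon(4m)^k/\eta^2=32m^2d'\sigma^2(4m\sigma)^k\le0.01.$$

For (INV), a fiber is determined by the $k$ coordinates of the differences $y_i-y_1$. From $\sigma x$ we observe each of them with noise $\mathcal N(0,2\sigma^2)$. Rounding to multiples of $\eta$ recovers them all, except with probability $2ke^{-\eta^2/(16\sigma^2)}\le0.01$.

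In each task, let $\xi(x)$ index the needle of the fiber so identified, with an arbitrary choice if that fiber has none. Conditions 1 and 2 then hold.

#### A.5.4 Hiding the needle

Fix $x$, the index $\xi=\xi(x)$, all other needles and the algorithm's random bits. Let $\mathbb P_r$ be the law of the run when $r_\xi=r$. The answer to a query $\varphi$ is
$$\mu_r(\varphi)+\langle g,G\varphi\rangle,\qquad(G\varphi)_{z,h}=w\tau\big(\varphi(z+\bar h)-\varphi(z)\big),$$
where $\mu_r$ is the target with $g=0$.

Suppose that queries $\varphi^1,\dots,\varphi^\nu$ have been chosen. For each block $i$ and direction $h$, form the feature map
$$\Phi_{i,h}(u)=\big(\varphi^s_i(u),\ \varphi^s_i(u+h)\big)_{s\le\nu}.$$
It has at most $D$ coordinates, all in $\mathcal F$. We use the following terms.

- An edge $\{r,r+h\}$ of the hypercube is **blocked** if, for some $i$, the point $r+\xi_i$ is exceptional for $\mathcal A_i$ and $\Phi_{i,h}$.
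- An ordered pair $(r,r')$ is **blocked** if the path from $r$ to $r'$ that corrects the bits in a fixed order contains a blocked edge.
- A vertex $r$ is **exposed** if $(r,r')$ is blocked for more than a tenth of all $r'$.

Initially nothing is blocked, and all three properties persist as queries are added.

By Lemma 2, at most $\ell|\mathcal H|E\le m^j/1000$ edges are ever blocked. For a uniform pair $(r,r')$, each edge lies on the path with probability $m^{-j}$. So in any run at most a fraction $0.001$ of the pairs are blocked, and at most a fraction $0.01$ of the vertices are exposed.

Given $(r,r')$, the **stopped run** halts as soon as it chooses a query that blocks this pair. It records that query but receives no answer to it.

**Lemma 3.** *The laws of the stopped run under $\mathbb P_r$ and $\mathbb P_{r'}$ are within total variation $0.01$.*

*Proof.* Consider an unblocked edge $\{u,u+h\}$, and put $y=\xi+\bar u$. For each $i$, write
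$$\Phi_{i,h}(y_i)=\sum_{v\in\mathcal A_i}\beta^i_v\Phi_{i,h}(v),\qquad|\beta^i|^2\le\gamma.$$
Multiply these identities over the blocks. For every query $\varphi$ chosen so far, we get
$$\varphi(y+\bar h)-\varphi(y)=\sum_{z\in\mathcal D}\Big(\prod_i\beta^i_{z_i}\Big)\big(\varphi(z+\bar h)-\varphi(z)\big).$$
The coefficient vector does not depend on $\varphi$, and its squared norm is at most $\gamma^\ell\le\gamma^2$.

Sum these identities, with signs, along the path from $r$ to $r'$. The path uses each direction $h$ at most once. So there is a vector $v$ such that all queries answered in the stopped run satisfy
$$\mu_{r'}(\varphi)-\mu_r(\varphi)=\langle v,G\varphi\rangle,\qquad|v|^2\le L\Big(\frac{\omega}{w\tau}\Big)^2\gamma^2\le6.4\cdot10^{-5}.\tag{6}$$

We now use the standard orthogonalization of adaptive Gaussian measurements [21]. Replace each answered query $\varphi^s$ by a linear combination $\psi^s$ of $\varphi^1,\dots,\varphi^s$, with a nonzero coefficient on $\varphi^s$. Choose it so that $G\psi^s$ is either zero or a unit vector orthogonal to its predecessors. The new answers carry the same information as the old ones.

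Given the past, the answer to $\psi^s$ under $\mathbb P_r$ is Gaussian, with mean $\mu_r(\psi^s)$ and variance $|G\psi^s|^2$. Under $\mathbb P_{r'}$ the mean is shifted by $\mu_{r'}(\psi^s)-\mu_r(\psi^s)$, a quantity determined by the past.

By (6), this shift equals $\langle v,G\psi^s\rangle$. It therefore vanishes whenever the variance does. By Bessel's inequality, the squared shifts along any stopped run sum to at most $6.4\cdot10^{-5}$. The chain rule bounds the relative entropy by half of this number, and Pinsker's inequality finishes the proof. ∎

#### A.5.5 Completing the proof

Say that a run **finds** $r$ if it exposes $r$, or if its output is within distance $1/25$ of $\eta(\xi+\bar r)$.

For any output $\hat y$, projection onto the fiber gives a point $r^*\in\mathbb R^j$ with
$$|\hat y-\eta(\xi+\bar r)|\ge\eta\sqrt\ell\,|r-r^*|\quad\text{for all }r.$$
For uniform $r$, each coordinate independently differs from that of $r^*$ by at least $m/4$ with probability at least $1/2$. With probability at least $1/2$, this happens in at least $j/2$ coordinates. The distance is then at least
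$$\eta\sqrt\ell\cdot\frac m4\sqrt{\frac j2}=\frac1{16\sqrt2}>\frac1{25}.$$
Hence every run finds at most a fraction $0.51$ of the vertices.

Let $\mathcal E(r,r')$ be the event that the run stopped for $(r,r')$ finds $r$. Exposure by its last, unanswered query counts as finding.

If the full run finds $r$, then $\mathcal E(r,r')$ holds for at least nine tenths of all $r'$. Indeed, if query $\nu$ is the first to expose $r$, every pair that is unblocked after query $\nu-1$ qualifies. If $r$ is never exposed, every pair that is never blocked qualifies.

Average over independent uniform $r,r'$ and apply Lemma 3:
$$0.9\,\mathbb E_r\mathbb P_r(\text{finds }r)\le\mathbb E_{r,r'}\mathbb P_r\big(\mathcal E(r,r')\big)\le\mathbb E_{r,r'}\mathbb P_{r'}(\text{finds }r)+0.01\le0.52.$$
The last step holds because the full run under $\mathbb P_{r'}$ does not depend on $r$.

Thus the output is at distance at least $1/25$ from the true needle with probability at least $0.42$. After conditioning on nonnegative weights, this probability still exceeds $0.41$. Lemma 1 with $r_0=1/25$ gives $\mathrm{err}_{TV}\ge1/4$ and $\mathrm{err}_W\ge1/100$. ∎
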